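\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{remark}{\noindent{\em Remark:}}{\smallskip}
\newcommand{\alg}[2]{\begin{center}\fbox{\begin{minipage}{0.96\columnwidth}{\begin{center}\underline{\textsc{#1}}\end{center}{#2}}\end{minipage}}\end{center}}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\z}{\mathrm{z}}
\newcommand{\AAA}{\mathcal A}
\newcommand{\BBB}{\mathcal B}
\newcommand{\CCC}{\mathcal C}
\newcommand{\keyring}{\ensuremath{\mathsf{KEYRING}}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\err}{\mathit{err}}
\newcommand{\pass}{\mathit{pass}}
\newcommand{\pp}{\mathit{pp}}
\newcommand{\pk}{\mathit{pk}}
\newcommand{\sk}{\mathit{sk}}
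\newcommand{\tk}{\mathit{tk}}
\newcommand{\ct}{\mathit{ct}}
\newcommand{\crs}{\mathit{crs}}
\newcommand{\Setup}{\mathsf{Setup}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Trace}{\mathsf{Trace}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Prove}{\mathsf{Prove}}
\newcommand{\Verify}{\mathsf{Verify}}
\newcommand{\Seal}{\mathsf{Seal}}
\newcommand{\Same}{\mathsf{Same}}

\begin{document}
\title{What Can't We Learn Privately?\\ \large A One-Mistake Separation from Learning with Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can every concept class that is learnable in polynomial time also be learned in polynomial time under differential privacy? The question goes back to the paper that introduced private learning. Negative answers are known, but only from cryptographic tools whose constructions rely on program obfuscation or multilinear maps.

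We give a negative answer under the learning with errors (LWE) assumption. More generally, compact traitor tracing and noninteractive witness-indistinguishable proofs suffice. Our concepts are pairwise disjoint sets, and any single positive example yields a small circuit for the target. The class is therefore efficiently learnable online with \emph{one mistake}, and it is also efficiently learnable agnostically. Yet no efficient private algorithm predicts its labels noticeably better than a coin toss. This holds for arbitrary circuits as hypotheses, any polynomial sample size $n$, logarithmic $\eps$, and $\delta=1/(4n)$.

If in addition the polynomial hierarchy does not collapse, the impossibility persists when privacy is demanded only on well-formed, correctly labeled databases. It follows that the kernel trick has no general private counterpart. Given a kernel as a circuit, no efficient differentially private algorithm learns large-margin classifiers, even when the feature space is one-dimensional and the margin is~$1$.
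\end{abstract}

\section{Introduction}
Many learning algorithms store some of their training data in the predictor they return. A nearest-neighbor rule stores all of it, and a kernel machine stores its support vectors. When the data describe people, such a predictor cannot safely be published. \emph{Differential privacy}~\cite{DMNS06} excludes this behavior by requiring that no single record have much influence on the distribution of the output.

Kasiviswanathan, Lee, Nissim, Raskhodnikova and Smith~\cite{KLNRS} showed that, as far as polynomial sample complexity is concerned, this requirement costs nothing: a finite class $\CCC$ can be learned privately from $O(\log|\CCC|)$ examples. Their generic learner may take exponential time. They observed that essentially all classes known to have efficient learners also have efficient private ones, and they asked whether this is always so.

\paragraph{Private Learning in Polynomial Time.}
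Bun and Zhandry~\cite{BZ16} showed that it is not, provided that a strong form of order-revealing encryption exists. Bun, Cohen and Desai~\cite{BCD24} extended the separation to a class with an efficient online learner. Both works encrypt a threshold function in such a way that anyone can compare ciphertexts, while little else is revealed. To our knowledge, encryption schemes with the required security have been built only from obfuscation, multilinear maps, or assumptions strong enough to give obfuscation.

This leaves two questions. Does the separation need such powerful cryptography? And does it need a class with some combinatorial complexity, or can it occur for the simplest learning problems?

\subsection{Our Contributions}
We construct a concept class, \keyring, from lattice-based cryptography and prove the following.

\begin{list}{{\bf (\arabic{enumi})}}{\usecounter{enumi}\setlength{\leftmargin}{\parindent}}
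\item {\bf A Separation from LWE.} Under the LWE assumption, \keyring\ is efficiently PAC learnable and has no efficient private learner (Theorem~\ref{thm:main}). The lower bound covers improper learners, learners with only inverse-polynomial advantage, and computational differential privacy. It allows $\delta=1/(4n)$, which is optimal up to a constant factor.

\item {\bf One Mistake Is Enough.} The class has VC dimension and Littlestone dimension one. It has an efficient online learner that makes at most one mistake, and an efficient agnostic learner whose sample size does not depend on the length of the examples (Theorem~\ref{thm:learn}).

\item {\bf Hardness on Consistent Data.} One might hope to recover efficiency by protecting only those databases that a concept in the class could have labeled. We rule this out under LWE and the assumption $\mathsf{coNP}\not\subseteq\mathsf{AM}$, which holds unless the polynomial hierarchy collapses (Theorem~\ref{thm:consistent}).

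\item {\bf No Private Kernel Trick.} Under the same two assumptions, there is no efficient private algorithm for large-margin classification with a kernel supplied as a circuit (Corollary~\ref{cor:kernel}). This is so even if privacy and accuracy are required only for kernels of rank one and data with margin one.
\end{list}

\subsubsection{Implications}
\paragraph{The passage from online to private learning is inefficient already in dimension one.}
A class is privately learnable exactly when its Littlestone dimension is finite~\cite{ALMM19,BLM20}, and nearly linearly many examples in that dimension suffice~\cite{MY26}. The mistake bound of the class in~\cite{BCD24} grows with the length of the examples. That result therefore leaves room for a transformation that is efficient for every fixed mistake bound. Ours excludes one, whatever its dependence on the mistake bound.

\paragraph{Tolerating noise does not lead to privacy.}
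Parity is efficiently learnable with privacy~\cite{KLNRS} and is believed to be hard to learn with random classification noise. \keyring\ has the opposite behavior under LWE. It can be learned efficiently under arbitrary label noise, but not privately.

\paragraph{Private kernel methods must exploit the particular kernel.}
Known private kernel learners use an explicit random feature map~\cite{CMS11,RBHT12}, or rely on interaction or access to test points~\cite{JT13}. Our result shows that something of this kind is unavoidable. An efficient program for the kernel is not enough.

\subsubsection{Techniques}
In a \emph{traitor tracing} scheme~\cite{CFN94}, many different keys decrypt the same ciphertexts, and any working decoder can be traced to one of the keys used to build it. Dwork et al.~\cite{DNRRV09} used such schemes to show that private query release is hard. For learning, it is natural to let the label be an encrypted bit and to hand out keys with the examples.

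There are two obstacles. The first is that the class must be learnable under \emph{every} distribution, so every example must carry a key. But then a predictor can decrypt each example with that example's own key, and it needs no training data. We give each example a tag $u$ and run two independent tracing schemes for every position of the tag. The label is encrypted in the schemes selected by $u$, and the keys come from the complementary schemes. An example can then open every example with a different tag, but not itself. The tag is a commitment to the label, so examples with equal tags need not be opened at all.

The second obstacle is that a distribution may concentrate on malformed keys and ciphertexts. We check keys against public test ciphertexts, and we attach a proof that the ciphertexts are well formed. A tracer, however, must be able to submit malformed ciphertexts. We therefore prove the statement ``the ciphertexts are well formed, or the circuit $\psi$ is satisfiable.'' When $\psi$ is unsatisfiable we have a legitimate learning problem, and when $\psi$ is satisfiable every accurate hypothesis can be traced. A pseudorandom choice of $\psi$ gives (1). A worst-case choice gives (3), by turning a private learner into a proof system for unsatisfiability.

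Several ingredients are borrowed. Selecting public keys by the bits of a tag comes from Dolev, Dwork and Naor~\cite{DDN00}. The commitment is Naor's~\cite{Naor91}, the removal of decryption errors follows Dwork, Naor and Reingold~\cite{DNR04}, and the disjunction is that of Feige, Lapidot and Shamir~\cite{FLS99}. The proof of (3) is inspired by impossibility results for statistically secure obfuscation~\cite{GR07,BBF16}.

\subsubsection{Classes of Efficient Learning Algorithms}
Let $\mathsf{PAC}$ and $\mathsf{PPAC}$ consist of the concept classes with efficient learners and efficient private learners, respectively. Let $\mathsf{MB}$ consist of those with efficient mistake-bounded learners, and $\mathsf{MB}_1$ of those for which the bound is one. Under LWE,
$$\mathsf{PPAC}\subsetneq\mathsf{PAC},\qquad \mathsf{MB}_1\not\subseteq\mathsf{PPAC},\qquad \mathsf{PPAC}\not\subseteq\mathsf{MB}.$$
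The first two relations are proved here. The third is due to Bun~\cite{Bun20} and needs only one-way functions.

Our results have limits. The class and the hard kernels are cryptographic constructions, and we prove nothing about kernels in common use. We do not know whether public-key encryption alone gives a separation. Nor do we settle how many examples private learning needs when running time is unrestricted~\cite{NST26,ST26}.

\subsection{Related Work}
The closest results are those of Bun and Zhandry~\cite{BZ16} and Bun, Cohen and Desai~\cite{BCD24}. The existence of a conditional separation, and the strategy of tracing a hypothesis to a training example, are theirs. What is new here is the assumption, the mistake bound, and the consequence for kernels. In one respect the attack of~\cite{BZ16} is stronger than ours: it is efficient and works on databases consistent with the class. Our efficient attack uses databases that are only computationally indistinguishable from consistent ones, and our result for consistent databases does not provide an efficient attack. The remark at the end of Section~\ref{sec:kernel} explains why none should be expected.

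After~\cite{DNRRV09}, tracing arguments for query release were based on one-way functions alone~\cite{Ullman13,KMUW18}. Those constructions do not yield a class that is learnable under all distributions. Balcan, Blum and Vempala~\cite{BBV06} showed that a kernel available only as a black box cannot be converted to useful features without access to data. In our setting the algorithm has both the code of the kernel and the data.

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$ and let $\lambda$ be a security parameter. The symbol $\negl$ stands for a function of $\lambda$ that is eventually smaller than every inverse polynomial. \emph{Efficient} algorithms are probabilistic and run in polynomial time. Cryptographic adversaries are circuit families of polynomial size. We use Hoeffding's inequality in the following form: an average of $q$ independent $[0,1]$-valued variables exceeds its mean by $\tau$ or more with probability at most $e^{-2q\tau^2}$, and likewise for the lower tail.

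\subsection{Differential Privacy}
Two databases of $n$ entries are \emph{neighbors} if they differ in at most one entry.

\begin{definition}[\cite{DMNS06,DKMMN06}]
An algorithm $\AAA$ is $(\eps,\delta)$-\emph{differentially private on} a set $\mathcal Z$ of databases if
$$\Pr[\AAA(\z)\in E]\le e^{\eps}\Pr[\AAA(\z')\in E]+\delta$$
for all neighbors $\z,\z'\in\mathcal Z$ and all events $E$. If $\mathcal Z$ is not mentioned, it is the set of all databases.
\end{definition}

The definition in~\cite{KLNRS} is the case $\delta=0$, with all databases allowed. For distributions $P,Q$ on a finite set and $R\ge1$, put
$$\Delta_R(P,Q)=\max_E\big(P(E)-R\cdot Q(E)\big)=\sum_y\max\{P(y)-R\cdot Q(y),\,0\}.$$
The maximum does not increase if randomized tests are allowed in place of events. Note that $\Delta_1$ is the statistical difference.\subsection{Preliminaries from Learning Theory}
Concepts are functions $c:\zo^d\to\zo$, and hypotheses are Boolean circuits. For a distribution on labeled examples, $\err(h)=\Pr[h(x)\ne y]$. A \emph{PAC learner}~\cite{Valiant84} for $\CCC$ receives independent examples from an arbitrary distribution, labeled by some $c\in\CCC$. It must achieve $\err(h)\le\alpha$ with probability at least $1-\beta$. An \emph{agnostic learner} allows an arbitrary distribution on labeled examples and must achieve $\err(h)\le\min_{c\in\CCC}\err(c)+\alpha$ with the same probability. These learners are efficient if they run in time polynomial in $d$, $1/\alpha$ and $\log(1/\beta)$.

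An \emph{online learner}~\cite{Littlestone88} sees an arbitrary sequence of examples and predicts each label before being told it. Its \emph{mistake bound} is the largest number of wrong predictions on a sequence labeled by a concept in $\CCC$.

\subsection{Preliminaries from Cryptography}\label{sec:crypto}
A \emph{traitor tracing scheme} consists of four efficient algorithms. $\Setup(1^\lambda,1^N)$ returns a public key $\pk$, a tracing key $\tk$, and user keys $\sk_1,\dots,\sk_N$. A bit $m$ is encrypted with coins $r$ as $\Enc(\pk,m;r)$, and $\Dec(\pk,\sk,\ct)$ is deterministic. Given a circuit $D$, the algorithm $\Trace^D(\tk,1^{1/\eta})$ returns a subset of $[N]$. We call $D$ \emph{$\eta$-useful} for $\pk$ if
$$\Pr[D(\Enc(\pk,m;r))=m]\ge\tfrac12+\eta,$$
where $m$, $r$, and any coins of $D$ are uniformly random.

\begin{definition}[Compact Traitor Tracing]\label{def:tt}
A scheme is \emph{compact and secure} if it has the following properties.
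\begin{enumerate}
\item {\sf [Compactness]} There is a polynomial $\kappa=\kappa(\lambda)$ such that, for all $N\le2^\lambda$, public keys, user keys, ciphertexts and encryption coins have length $\kappa$ (after padding).
\item {\sf [Correctness]} For polynomial $N$, an honestly generated user key decrypts an honest encryption of either bit incorrectly with probability $\negl$.
\item {\sf [Tracing]} Let $N$ and $1/\eta$ be polynomials. Suppose an adversary receives $\pk$, requests the keys of a set $S\subseteq[N]$, and outputs a deterministic circuit $D$. Let $T=\Trace^D(\tk,1^{1/\eta})$. Then
$$\Pr[T\not\subseteq S]\le\negl\qquad\text{and}\qquad\Pr[\emptyset\ne T\subseteq S]\ge\Pr[D\text{ is $\eta$-useful}]-\negl.$$
\end{enumerate}
\end{definition}

We regard $\Enc$ and $\Dec$ as polynomial-time functions on all strings of the right lengths. The next lemma puts the tracing guarantee in a more convenient form. It is proved in Appendix~\ref{app:trace}.

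\begin{lemma}\label{lem:trace}
Every scheme as in Definition~\ref{def:tt} has an efficient algorithm $\Trace^*(\pk,\tk,D,1^{1/\eta})$ with the following property. In the tracing experiment, even if the adversary outputs a randomized circuit $D$, the output $T$ of $\Trace^*$ satisfies
$$\Pr[T\not\subseteq S]+\Pr[D\text{ is $\eta$-useful and }T=\emptyset]\le\negl.$$
\end{lemma}

\begin{definition}[Noninteractive Witness-Indistinguishable Proofs]\label{def:wi}
Fix an $\mathsf{NP}$ relation and a statement length polynomial in $\lambda$. A proof system consists of efficient algorithms $\crs\gets\Gen(1^\lambda)$ and $\pi\gets\Prove(\crs,y,w)$, and a deterministic polynomial-time test $\Verify(\crs,y,\pi)$, such that:
\begin{enumerate}
\item {\sf [Completeness]} A proof generated from a witness $w$ for $y$ is always accepted.
\item {\sf [Statistical Soundness]} With probability $1-\negl$, the string $\crs$ is \emph{sound}: no false statement has an accepted proof.
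\item {\sf [Witness Indistinguishability]} For any statement $y$ with witnesses $w_0,w_1$, the two distributions $(\crs,\Prove(\crs,y,w_b))$, $b\in\zo$, are computationally indistinguishable.
\end{enumerate}
\end{definition}

We use LWE~\cite{Regev05} only through the following theorem. By the \emph{LWE assumption} we mean hardness against nonuniform adversaries in the parameter ranges of the cited works; the one in~\cite{GKW18} has a subexponential modulus-to-noise ratio.

\begin{theorem}[Goyal, Koppula and Waters~\cite{GKW18}; Peikert and Shiehian~\cite{PS19}]\label{thm:tools}
Under the LWE assumption there exist a compact and secure traitor tracing scheme, a proof system as in Definition~\ref{def:wi} for every $\mathsf{NP}$ relation, and pseudorandom generators of any polynomial stretch.
\end{theorem}

For the proof system we take the statistically sound mode of the zero-knowledge proofs in~\cite{PS19}, which build on~\cite{CCH19}. Zero knowledge implies witness indistinguishability. Soundness for all statements at once follows by repetition with independent reference strings and a union bound. Completeness is made perfect by letting the prover send the witness itself in the negligible event that its proof would be rejected.

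We call the existence of these three primitives the \emph{cryptographic assumption}. Our proofs use nothing else about them. Compact tracing and noninteractive proofs have also been constructed from bilinear pairings~\cite{Zhandry25,GOS12}.

\section{The Class \texorpdfstring{\keyring}{KEYRING}}\label{sec:class}
Let $\kappa$ be as in Definition~\ref{def:tt}, and set
$$J=3\lambda,\qquad t=8(\kappa+2\lambda).$$
Let $G$ be a pseudorandom generator with seeds in $\zo^\lambda$. We split its output into a block $G_0(s)\in\zo^J$ and blocks $G_{j,l}(s)\in\zo^\kappa$ for $j\in[J]$, $l\in[t]$. For $y\in\zo^J$, let $\psi_y$ be a circuit that accepts $s$ exactly when $G_0(s)=y$. Fix a polynomial $B(\lambda)\ge\lambda$ that bounds the description lengths of these circuits.

\paragraph{Public parameters.} A \emph{parameter string} is a tuple
$$\pp=\big(\crs,\ \psi,\ (\pk_{j,b})_{j\in[J],\,b\in\zo},\ \rho,\ (\sigma_l)_{l\in[t]}\big).$$
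Here $\psi$ is a circuit whose description is padded to $B$ bits, $\rho\in\zo^J$, and $\pk_{j,b},\sigma_l\in\zo^\kappa$. We write $\pp^-$ for $\pp$ with $\crs$ removed. A string $k\in\zo^\kappa$ \emph{fits} $\pk_{j,b}$ if
$$\Dec\big(\pk_{j,b},k,\Enc(\pk_{j,b},m;\sigma_l)\big)=m\qquad\text{for all }m\in\zo,\ l\in[t].$$

\paragraph{Examples.} Let $m$ be a bit, and let $g=(g_0,(g_{j,l}))$ have the format of an output of $G$. Define $\Seal(m,g)=(u,\ct)$ by
$$u=g_0\oplus m\rho,\qquad \ct_{j,l}=\Enc(\pk_{j,u_j},\,m;\ g_{j,l}\oplus\sigma_l)\quad(j\in[J],\ l\in[t]).$$
We call $u$ the \emph{tag}. The proof system is applied to statements $(\pp^-,u,\ct)$, which assert that
\begin{equation}\label{eq:statement}
(u,\ct)=\Seal(m,G(s))\text{ for some }(m,s),\qquad\text{or}\qquad \psi(w)=1\text{ for some }w.
\end{equation}

An \emph{example} is a string $x=(\pp,u,\ct,k_1,\dots,k_J,\pi)$. Its length $d=d(\lambda)$ is a fixed polynomial, which does not depend on the number of users in the tracing schemes. We say that $x$ is \emph{valid for $\pp$} if it begins with $\pp$, the proof $\pi$ of $(\pp^-,u,\ct)$ is accepted, and $k_j$ fits $\pk_{j,1-u_j}$ for every $j$. Validity can be tested in polynomial time.

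\begin{definition}[Good Parameters]\label{def:good}
A parameter string is \emph{good} if:
\begin{enumerate}
\item[(a)] $\psi$ is unsatisfiable and $\crs$ is sound;
\item[(b)] $\rho\ne G_0(s)\oplus G_0(s')$ for all seeds $s,s'$;
\item[(c)] for all $j,b$, every $k$ that fits $\pk_{j,b}$, every bit $m$ and every seed $s$, more than half of the indices $l\in[t]$ satisfy $\Dec\big(\pk_{j,b},k,\Enc(\pk_{j,b},m;G_{j,l}(s)\oplus\sigma_l)\big)=m$.
\end{enumerate}
\end{definition}

Suppose $\pp$ is good and $x$ is valid for it. By (a), $(u,\ct)=\Seal(m,G(s))$ for some $m$ and $s$. By (b), the bit $m$ is determined by the tag $u$. We denote it by $m(x)$.

\begin{definition}[\keyring]
For good $\pp$, let $c_{\pp}(x)=1$ if $x$ is valid for $\pp$ and $m(x)=1$, and let $c_{\pp}(x)=0$ otherwise. On examples of length $d(\lambda)$, the class \keyring\ consists of these concepts and the zero function.
\end{definition}

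No algorithm in this paper needs to decide whether a parameter string is good.

\subsection{Efficient Learners for \texorpdfstring{\keyring}{KEYRING}}
\begin{theorem}\label{thm:learn}
The concepts in \keyring\ have pairwise disjoint supports and circuits of polynomial size. The class has:
\begin{enumerate}
\item an efficient online learner with mistake bound $1$;
\item an efficient PAC learner that uses $\lceil\ln(1/\beta)/\alpha\rceil$ examples and outputs a circuit for a concept in the class;
\item an efficient agnostic learner that uses $O(\log(1/(\alpha\beta))/\alpha^2)$ examples.
\end{enumerate}
\end{theorem}

All three learners rest on the fact that two valid examples can be compared.

\begin{lemma}\label{lem:same}
There is a deterministic polynomial-time algorithm $\Same$ such that, whenever $x,x'$ are valid for a good $\pp$, we have $\Same(x,x')=1$ if and only if $m(x)=m(x')$.
\end{lemma}
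\begin{proof}
If the tags $u,u'$ are equal, output $1$. This is correct because the tag determines the bit. Otherwise let $j$ be the first position with $u_j\ne u'_j$. The key $k_j$ of $x$ fits $\pk_{j,1-u_j}=\pk_{j,u'_j}$, which is the public key used for the ciphertexts $\ct'_{j,1},\dots,\ct'_{j,t}$ of $x'$. By Definition~\ref{def:good}(c), decrypting them with $k_j$ and taking the majority gives $m(x')$. Symmetrically, $k'_j$ gives $m(x)$. Compare the two bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
The supports are disjoint because every positive example of $c_{\pp}$ begins with $\pp$. For a string $x_0$, let $h_{x_0}$ be the circuit that accepts $x$ if $x$ is valid for the parameter string in $x_0$ and $\Same(x,x_0)=1$. It can be constructed in polynomial time. By Lemma~\ref{lem:same},
\begin{equation}\label{eq:one}
c_{\pp}(x_0)=1\quad\Longrightarrow\quad h_{x_0}=c_{\pp}\ \text{ on all of }\zo^d.
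\end{equation}
In particular, every concept has a small circuit.

The online learner predicts $0$ until it errs on some $x_0$, and then predicts with $h_{x_0}$. By~\eqref{eq:one} it never errs again.

The PAC learner outputs $h_{x_0}$ for a positive example $x_0$, or the zero function if there is none. Its error exceeds $\alpha$ only if positive examples have probability above $\alpha$ and none is drawn. This happens with probability at most $e^{-\alpha n}\le\beta$.

The agnostic learner first draws $n_1=\lceil(2/\alpha)\ln(2/\beta)\rceil$ examples. Its candidates are the zero function and the circuits $h_x$ for the examples $x$ drawn. Let $c$ be an optimal concept. If $\Pr[c(x)=1]\ge\alpha/2$, then by~\eqref{eq:one} $c$ is a candidate with probability at least $1-\beta/2$. Otherwise the zero function has error at most $\err(c)+\alpha/2$. The learner outputs the candidate that does best on $\lceil(8/\alpha^2)\ln(4(n_1+1)/\beta)\rceil$ fresh examples. With probability at least $1-\beta/2$, all empirical errors are within $\alpha/4$ of the true ones. In total, with probability at least $1-\beta$ the output has error at most $\err(c)+\alpha$.
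\end{proof}

\begin{remark}
There are at most $2^d+1$ concepts, so the generic learner of~\cite{KLNRS} learns \keyring\ with $\delta=0$ from polynomially many examples. The obstacle in the next section is purely computational. Also, running our PAC learner on $k=\lceil\ln(1/\beta)/\alpha\rceil$ randomly chosen entries of the database is $(0,k/n)$-differentially private. Thus no impossibility result can allow $\delta$ to be a large multiple of $1/n$.
\end{remark}

\section{Impossibility of Efficient Private Learning}\label{sec:hard}
We prove the lower bound for a very permissive notion of learner. Fix polynomials $n=n(\lambda)$ and $1/\gamma=1/\gamma(\lambda)$, and a positive integer $c$. Let $\AAA(\pp,\z)$ be an efficient algorithm that receives a parameter string as \emph{public} input, together with a database $\z$ of $n$ labeled examples, and outputs a circuit.

\begin{definition}[Weak Learning]\label{def:weak}
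Algorithm $\AAA$ is \emph{$\gamma$-accurate at $\lambda$} if the following holds for every good $\pp$ and every distribution on examples valid for $\pp$. Given $n$ independent examples labeled by $c_{\pp}$, it outputs $h$ with $\err(h)\le\frac12-\gamma$ with probability at least $\frac12$.
\end{definition}

\begin{theorem}[Main Theorem]\label{thm:main}
Under the cryptographic assumption, and hence under LWE, the following holds for all sufficiently large $\lambda$. If $\AAA$ is $\gamma$-accurate at $\lambda$, then for some parameter string $\pp$ the algorithm $\AAA(\pp,\cdot)$ is not $\big(c\ln\lambda,\ \frac1{4n}\big)$-differentially private.
\end{theorem}

An efficient private PAC learner, run with $\eps=1$ and $\alpha=\beta=1/4$, would ignore the public input and contradict this theorem. Together with Theorem~\ref{thm:learn}, this gives the separation.

\subsection{The Hard Distributions}
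Let $R$ be the smallest power of two that is at least $\lambda^c$, and set
$$N=100\,n^2R,\qquad q=\lceil8\lambda/\gamma^2\rceil.$$
The number of users $N$ depends on the learner. By compactness, the concept class does not.

\alg{The experiment $\mathrm{Exp}(\psi)$, for a circuit $\psi$ of description length $B$}{
\begin{enumerate}
\item Run $\Setup(1^\lambda,1^N)$ independently for each $(j,b)$, obtaining $\pk_{j,b}$, $\tk_{j,b}$ and $(\sk_{j,b,i})_{i\in[N]}$. Draw $\crs\gets\Gen(1^\lambda)$, and draw $\rho,\sigma_1,\dots,\sigma_t$ uniformly. With $\psi$, this defines $\pp$. Let $\Sigma$ consist of $\pp$ and all the keys.
\item To \emph{draw an example}, pick a bit $m$, a seed $s$ and a \emph{user} $i\in[N]$ uniformly. Set $(u,\ct)=\Seal(m,G(s))$ and $k_j=\sk_{j,1-u_j,i}$ for all $j$. Generate $\pi$ from the witness $(m,s)$. The result is the example $(\pp,u,\ct,k_1,\dots,k_J,\pi)$ with label $m$.
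\item Draw a database $\z$ of $n$ examples, with users $i_1,\dots,i_n$. Pick $a\in[n]$ uniformly. Obtain $\z'$ from $\z$ by drawing entry $a$ afresh. Let $h\gets\AAA(\pp,\z)$ and $h'\gets\AAA(\pp,\z')$.
\item Draw $q$ more examples. The experiment \emph{passes} if $h$ is correct on at least a $\frac12+\frac\gamma2$ fraction of them.
\end{enumerate}}

The experiment is efficient. Let $\pass(\psi)$ be the probability that it passes. Let $P_\psi$ be the distribution of $(\Sigma,i_a,h)$, and let $Q_\psi$ be the distribution of $(\Sigma,i_a,h')$.

The next two lemmas describe the experiment for unsatisfiable and satisfiable $\psi$, respectively. Their negligible terms do not depend on $\psi$.

\begin{lemma}[Unsatisfiable Circuits]\label{lem:unsat}
Let $\psi$ be unsatisfiable. With probability $1-\negl$ over $\Sigma$, the string $\pp$ is good, and every example that Step~2 can produce is valid and is labeled according to $c_{\pp}$. If $\AAA$ is $\gamma$-accurate at $\lambda$, then $\pass(\psi)\ge\frac12-\negl$.
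\end{lemma}
\begin{proof}
Condition (a) of Definition~\ref{def:good} holds with probability $1-\negl$ by statistical soundness. Condition (b) fails with probability at most $2^{2\lambda}/2^J=2^{-\lambda}$.

For condition (c), fix the public keys, a pair $(j,b)$ and an arbitrary string $k\in\zo^\kappa$. The probabilities below are over $\sigma_1,\dots,\sigma_t$. There are two cases.
\begin{itemize}
\item For some bit $m$, the string $k$ decrypts a random encryption of $m$ correctly with probability below $3/4$. Then $k$ fits $\pk_{j,b}$ with probability at most $(3/4)^t\le e^{-t/8}$.
\item Otherwise, fix $m$ and $s$. The strings $G_{j,l}(s)\oplus\sigma_l$, $l\in[t]$, are independent and uniform. By Hoeffding's inequality, the probability that at most half of the decryptions are correct is at most $e^{-t/8}$.
\end{itemize}
A union bound over $(j,b)$, $k$, $m$ and $s$ shows that (c) fails with probability at most
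$$2J\cdot2^\kappa\cdot2^{\lambda+1}\cdot e^{-t/8}\le4J\cdot2^{-\lambda}.$$

Each test ciphertext $\Enc(\pk_{j,b},m;\sigma_l)$ is an honest encryption. By correctness and a union bound over $4JNt$ decryptions, every $\sk_{j,b,i}$ fits $\pk_{j,b}$ except with negligible probability. Honest proofs are always accepted, so the first assertion follows.

Fix a $\Sigma$ with these properties. Step~2 then samples from a distribution covered by Definition~\ref{def:weak}, so $\err(h)\le\frac12-\gamma$ with probability at least $\frac12$. Such an $h$ fails Step~4 with probability at most $e^{-q\gamma^2/2}\le e^{-\lambda}$.
\end{proof}

\begin{lemma}[Satisfiable Circuits]\label{lem:sat}
If $\psi$ is satisfiable, then
$$\Delta_R(P_\psi,Q_\psi)\ge\frac{\pass(\psi)-0.01}{n}-\negl.$$
Moreover, a randomized test of polynomial size achieves this bound.
\end{lemma}

We prove Lemma~\ref{lem:sat} in Section~\ref{sec:tracing}. First we deduce the theorem.

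\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $\AAA$ is $\gamma$-accurate at $\lambda$. For uniform $y\in\zo^J$, the circuit $\psi_y$ is unsatisfiable with probability at least $1-2^{-2\lambda}$. By Lemma~\ref{lem:unsat}, the expectation of $\pass(\psi_y)$ is at least $\frac12-\negl$.

Running $\mathrm{Exp}(\psi_y)$ and reporting whether it passes is an efficient test of $y$. Since $G_0$ is pseudorandom, the same bound holds when $y=G_0(s)$ for a uniform seed $s$. Hence, if $\lambda$ is large, some satisfiable $\psi$ has $\pass(\psi)\ge0.49$. Lemma~\ref{lem:sat} gives $\Delta_R(P_\psi,Q_\psi)\ge0.47/n$.

Now suppose $\AAA(\pp,\cdot)$ were $(c\ln\lambda,1/(4n))$-differentially private for every $\pp$. Condition on $\Sigma$, $i_a$, $\z$ and $\z'$. The two databases are neighbors and $\lambda^c\le R$, so for every event $E$,
$$\Pr[(\Sigma,i_a,h)\in E]\le R\cdot\Pr[(\Sigma,i_a,h')\in E]+\frac1{4n}.$$
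Averaging over the conditioning gives $\Delta_R(P_\psi,Q_\psi)\le0.25/n$, a contradiction.
\end{proof}

\begin{remark}
The test in Lemma~\ref{lem:sat} has polynomial size. By averaging, we can fix $\Sigma$, $i_a$, $\z$, $\z'$ and the coins of the test. This gives a small circuit that violates the privacy inequality on one pair of neighbors by at least $0.22/n$. Theorem~\ref{thm:main} therefore also holds for computational differential privacy~\cite{MPRV09}.
\end{remark}

\subsection{Tracing a Hypothesis to an Example}\label{sec:tracing}
\begin{proof}[Proof of Lemma~\ref{lem:sat}]
Fix an assignment $w$ with $\psi(w)=1$. All adversaries below receive $\psi$ and $w$ as nonuniform advice. Their advantage is negligible even for the worst such advice at each $\lambda$, which makes the bounds uniform in $\psi$.

Define the \emph{ideal experiment} by changing Step~2 in two ways. The proof $\pi$ is generated from the witness $w$, and $G(s)$ is replaced by a uniformly random string. In an ideal example, the label $m$, the user $i$ and the tag $u$ are independent and uniform. The ciphertexts are encryptions of $m$ with independent uniform coins.

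\begin{claim}\label{claim:ideal}
Consider the tuple consisting of $\Sigma$, $a$, and all labeled examples drawn in Steps~3 and~4 together with their users. Its distributions in the real and ideal experiments are computationally indistinguishable, even given $w$.
\end{claim}
\begin{proof}
First change the witness from $(m,s)$ to $w$, one example at a time. The statements and witnesses do not depend on $\crs$, so we may fix all randomness other than $\crs$ and the provers' coins. Given $\crs$ and the one proof being changed, an adversary can generate the other proofs itself. Each step is thus undetectable by witness indistinguishability.

After these changes, each seed $s$ is used only through $G(s)$. Replace these strings by uniform ones, again one at a time, using the pseudorandomness of $G$. There are $n+1+q$ examples, so the total advantage is negligible.
\end{proof}

We next turn a hypothesis $f$ into a decoder for each of the $2J$ schemes. Order the $M=Jt$ ciphertext positions $(j,l)$ lexicographically.

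\alg{The decoder $D^f_{j,b}$, on input a ciphertext $\ct^*$ for $\pk_{j,b}$}{
\begin{enumerate}
\item Pick $l\in[t]$, $i\in[N]$, and $u\in\zo^J$ subject to $u_j=b$, all uniformly.
\item Put $\ct^*$ in position $(j,l)$. In every earlier position $(j',l')$ put a fresh encryption of $1$ under $\pk_{j',u_{j'}}$. In every later position do the same with the bit $0$.
\item Set $k_{j'}=\sk_{j',1-u_{j'},i}$ for all $j'\in[J]$, and generate $\pi$ from the witness $w$.
\item Output $f(\pp,u,\ct,k_1,\dots,k_J,\pi)$.
\end{enumerate}}

Step~3 can be carried out whatever $\ct^*$ is, because $w$ is a witness for every statement~\eqref{eq:statement}. Since $u_j=b$, \emph{the decoder uses no user key of scheme $(j,b)$}, apart from whatever is contained in $f$. Set $\eta=\gamma/(4M)$.

\begin{claim}\label{claim:useful}
Fix $\Sigma$ and a circuit $f$. If $f$ labels a fresh ideal example correctly with probability at least $\frac12+\frac\gamma4$, then $D^f_{j,b}$ is $\eta$-useful for $\pk_{j,b}$ for some $(j,b)$.
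\end{claim}
\begin{proof}
For $0\le r\le M$, generate an example with a uniform tag and user, in which the first $r$ positions encrypt $1$ and the others encrypt $0$, and with a proof generated from $w$. Let $p_r$ be the probability that $f$ accepts it. The cases $r=M$ and $r=0$ are ideal examples with labels $1$ and $0$. The accuracy of $f$ is therefore $\frac12+\frac12(p_M-p_0)$, and so $p_M-p_0\ge\gamma/2$.

Now choose $(j,b)$ uniformly and run $D^f_{j,b}$ on a fresh encryption under $\pk_{j,b}$. The rank $r$ of the position $(j,l)$ is uniform in $[M]$, and the tag is uniform and independent of it. Given $r$, the decoder outputs $1$ with probability $p_r$ if the encrypted bit is $1$, and with probability $p_{r-1}$ if it is $0$. Its average success probability is
$$\frac12+\frac1{2M}\sum_{r=1}^M(p_r-p_{r-1})=\frac12+\frac{p_M-p_0}{2M}\ge\frac12+\eta.$$
Some $(j,b)$ does at least as well as the average.
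\end{proof}

Define the set of users \emph{accused} by $f$ to be
$$T(f)=\bigcup_{j,b}\Trace^*\big(\pk_{j,b},\tk_{j,b},D^f_{j,b},1^{1/\eta}\big).$$
It is efficiently computable from $\Sigma$, $w$ and $f$. Let $S$ and $S'$ be the sets of users that occur in $\z$ and $\z'$.

\begin{claim}\label{claim:accuse}
In the ideal experiment,
$$\Pr[\emptyset\ne T(h)\subseteq S]\ge\pass(\psi)-\negl\qquad\text{and}\qquad\Pr[T(h')\not\subseteq S']\le\negl.$$
\end{claim}

We postpone the proof of this claim and finish the lemma. Our test accepts a triple $(\Sigma,i,f)$ if $i\in T(f)$.

The index $a$ is uniform and independent of $\z$, its users, and $T(h)$. So in the ideal experiment,
\begin{equation}\label{eq:in}
\Pr[i_a\in T(h)]\ \ge\ \frac1n\Pr[\emptyset\ne T(h)\subseteq S]\ \ge\ \frac{\pass(\psi)}n-\negl.
\end{equation}
Entry $a$ of $\z'$ was drawn afresh, so $i_a$ is uniform in $[N]$ and independent of $S'$. Hence
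\begin{equation}\label{eq:out}
\Pr[i_a\in T(h')]\ \le\ \Pr[i_a\in S']+\negl\ \le\ \frac nN+\negl.
\end{equation}
Both events can be decided by an efficient randomized procedure from $w$ and the tuple in Claim~\ref{claim:ideal}. Thus the outer bounds in~\eqref{eq:in} and~\eqref{eq:out} hold in the real experiment too. Subtract $R$ times~\eqref{eq:out} from~\eqref{eq:in}. Since $Rn/N=0.01/n$ and $R$ is polynomial, the lemma follows.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:accuse}]
By Claim~\ref{claim:ideal}, the ideal experiment passes with probability at least $\pass(\psi)-\negl$. A hypothesis whose accuracy on ideal examples is below $\frac12+\frac\gamma4$ passes with probability at most $e^{-q\gamma^2/8}\le e^{-\lambda}$. So, by Claim~\ref{claim:useful},
\begin{equation}\label{eq:some}
\Pr[\text{some }D^h_{j,b}\text{ is $\eta$-useful}]\ge\pass(\psi)-\negl.
\end{equation}

Consider the following adversary for the tracing scheme. It receives a public key, picks $(j,b)$ uniformly, and uses the given key as $\pk_{j,b}$. It generates the other $2J-1$ schemes and the rest of $\pp$ itself. It then draws $i_1,\dots,i_n$, requests the keys of these users, builds an ideal database $\z$, computes $h\gets\AAA(\pp,\z)$, and outputs $D^h_{j,b}$.

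The adversary needs no other keys of scheme $(j,b)$, because neither $\pp$ nor the decoder uses them. Its simulation is exact and is independent of its choice of $(j,b)$. By Lemma~\ref{lem:trace}, the following event has negligible probability: the tracer for $(j,b)$ accuses a user outside $S$, or it accuses nobody although $D^h_{j,b}$ is $\eta$-useful. The probability that this event occurs for at least one $(j,b)$ is at most $2J$ times larger, and is still negligible. Together with~\eqref{eq:some}, this proves the first inequality.

For the second, run the same adversary with the database $\z'$, requesting only the keys of $S'$.
\end{proof}

\section{Consistent Databases and Kernel Learning}
The attack in Theorem~\ref{thm:main} uses a satisfiable $\psi$, so its parameter string is not good. This is legitimate, since differential privacy must hold on all inputs. In this section we show that excusing the learner on such inputs does not help. We then apply the result to kernels.

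\subsection{Privacy on Consistent Databases}
Call a database \emph{consistent} with a good $\pp$ if all its examples are valid for $\pp$ and are labeled by $c_{\pp}$. We keep the notation of Section~\ref{sec:hard}.

\begin{theorem}\label{thm:consistent}
Make the cryptographic assumption. Suppose that, for all sufficiently large $\lambda$:
\begin{enumerate}
\item[a.] {\sf [Privacy]} for every good $\pp$, the algorithm $\AAA(\pp,\cdot)$ is $\big(c\ln\lambda,\frac1{4n}\big)$-differentially private on the databases consistent with $\pp$;
\item[b.] {\sf [Utility]} $\AAA$ is $\gamma$-accurate at $\lambda$.
\end{enumerate}
Then $\mathsf{coNP}\subseteq\mathsf{AM}$, and so the polynomial hierarchy collapses~\cite{BHZ87}.
\end{theorem}

We need the fact that closeness of samplable distributions has Arthur--Merlin proofs, for any noticeable gap.

\begin{theorem}[\cite{BBM11,BDRV19}]\label{thm:sd}
Let $\theta_0(\lambda)$ and $\theta_1(\lambda)$ be efficiently computable, with $\theta_1-\theta_0$ at least an inverse polynomial. Consider polynomial-size circuits that sample distributions $P$ and $Q$. The promise problem of distinguishing $\Delta_1(P,Q)\le\theta_0$ from $\Delta_1(P,Q)\ge\theta_1$ is in $\mathsf{AM}\cap\mathsf{coAM}$.
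\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:consistent}]
We give an Arthur--Merlin protocol for circuit unsatisfiability. Let $\psi$ be a circuit, and let $\lambda$ be the length of its description, which we may assume is large. Pad $\psi$ to length $B(\lambda)$.

Suppose first that $\psi$ is unsatisfiable. By Lemma~\ref{lem:unsat}, except with negligible probability, $\pp$ is good and both $\z$ and $\z'$ are consistent with it. Conditioning as in the proof of Theorem~\ref{thm:main}, we get
\begin{equation}\label{eq:yes}
\pass(\psi)\ge0.49\qquad\text{and}\qquad\Delta_R(P_\psi,Q_\psi)\le\frac1{4n}+\negl\le\frac{0.26}n.
\end{equation}
If instead $\psi$ is satisfiable, then Lemma~\ref{lem:sat} gives
\begin{equation}\label{eq:no}
\pass(\psi)\le0.4\qquad\text{or}\qquad\Delta_R(P_\psi,Q_\psi)\ge\frac{0.38}n.
\end{equation}

To express $\Delta_R$ as a statistical difference, let $P'_\psi$ output a sample of $P_\psi$ with probability $1/R$, and a new symbol $\bot$ otherwise. Then
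$$\Delta_1(P'_\psi,Q_\psi)=1-\frac1R+\sum_{y\ne\bot}\max\Big\{\frac{P_\psi(y)}R-Q_\psi(y),\,0\Big\}=1-\frac1R+\frac{\Delta_R(P_\psi,Q_\psi)}R.$$
The real experiment does not use a satisfying assignment. Arthur can therefore construct, from $\psi$ alone, circuits that sample $P'_\psi$ and $Q_\psi$ up to negligible statistical error.

Arthur first estimates $\pass(\psi)$ by running the experiment $\lambda$ times, and rejects if the estimate is below $0.45$. He then asks Merlin to prove that the two sampled distributions are close, using Theorem~\ref{thm:sd} with
$$\theta_0=1-\frac1R+\frac{0.27}{nR},\qquad\theta_1=1-\frac1R+\frac{0.37}{nR},$$
and with the error reduced to $1/10$. By~\eqref{eq:yes}, an unsatisfiable $\psi$ is accepted with probability at least $2/3$. By~\eqref{eq:no}, a satisfiable $\psi$ fails one of the two stages with probability at least $2/3$, whatever Merlin does.
\end{proof}

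\subsection{Implications for Kernel Learning}\label{sec:kernel}
A circuit $K$ is a \emph{rank-one kernel} if $K(x,x')=\phi(x)\phi(x')$ for some feature map $\phi:\zo^d\to\{-1,0,1\}$. Such a $K$ is positive semidefinite on its entire domain. In this subsection labels are $\pm1$. A database or distribution is \emph{separable for $K$} if there is a weight $v\in\{\pm1\}$ such that $y\cdot v\,\phi(x)=1$ for all its examples $(x,y)$. This is linear separability with margin one in a one-dimensional feature space.

Without privacy, one example $(x_0,y_0)$ solves the problem: the kernel classifier $x\mapsto y_0K(x_0,x)$ has no error.

\begin{corollary}\label{cor:kernel}
Assume LWE and $\mathsf{coNP}\not\subseteq\mathsf{AM}$. Let $n$ be any polynomial in the size of $K$. There is no efficient algorithm $\BBB(K,\z)$ that satisfies both of the following for every rank-one kernel $K$:
\begin{enumerate}
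\item[a.] {\sf [Privacy]} $\BBB(K,\cdot)$ is $\big(1,\frac1{4n}\big)$-differentially private on the databases of size $n$ that are separable for $K$;
\item[b.] {\sf [Utility]} given $n$ independent examples from any distribution separable for $K$, it outputs a circuit of error at most $0.49$ with probability at least $1/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
For a parameter string $\pp$, define a circuit $K_{\pp}$ as follows. It outputs $0$ if either argument is not valid for $\pp$. Otherwise it outputs $1$ if $\Same(x,x')=1$, and $-1$ if not. We pad it so that its size depends only on $\lambda$.

Let $\pp$ be good. By Lemma~\ref{lem:same}, $K_{\pp}$ is a rank-one kernel, with $\phi(x)=2m(x)-1$ on valid examples and $\phi(x)=0$ elsewhere. When labels are rewritten as $\pm1$, databases consistent with $\pp$ are separable for $K_{\pp}$, and so are the distributions in Definition~\ref{def:weak}. Thus $\AAA(\pp,\z)=\BBB(K_{\pp},\z)$ satisfies the hypotheses of Theorem~\ref{thm:consistent}, with $c=1$ and $\gamma=0.01$.
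\end{proof}

\begin{remark}
If $\BBB$ must be private for every circuit $K$ and on all databases, then Theorem~\ref{thm:main} gives the same conclusion from LWE alone, with an efficient attack.

Under the promises of Corollary~\ref{cor:kernel}, an efficient attack cannot exist if indistinguishability obfuscation does. Indeed, for $n\ge2$, neighboring separable databases share an example, so they determine the same function $v\phi$. The circuits $y_1K(x_1,\cdot)$ built from their first entries both compute this function, and their obfuscations are computationally indistinguishable. So, assuming obfuscation as well, rank-one kernel learning on separable data is efficiently possible with computational privacy and is not with statistical privacy.
\end{remark}

\appendix
\section{Tracing Randomized Decoders}\label{app:trace}
\begin{proof}[Proof of Lemma~\ref{lem:trace}]
The \emph{advantage} of a decoder is its success probability minus $\frac12$. Let $D_\omega$ denote $D$ with its coins fixed to $\omega$.

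Algorithm $\Trace^*$ draws $\lceil\lambda/\eta\rceil$ independent strings $\omega$. Using $\pk$, it estimates the advantage of each $D_\omega$. With polynomially many encryptions, all estimates are within $\eta/8$ except with negligible probability. If some estimate is at least $3\eta/8$, we say that \emph{selection succeeds}, and $D'$ is the corresponding circuit. In this case $\Trace^*$ returns $\Trace^{D'}(\tk,1^{4/\eta})$. Otherwise $D'$ is the constant circuit $D_0\equiv0$, and $\Trace^*$ returns $\emptyset$.

Advantages are at most $\frac12$. So if $D$ is $\eta$-useful, then at least an $\eta$ fraction of the strings $\omega$ give advantage at least $\eta/2$, and selection succeeds except with negligible probability. Also, except with negligible probability, a successfully selected $D'$ is $(\eta/4)$-useful.

Apply Definition~\ref{def:tt} to the adversary that runs the given one, performs the selection, and outputs $D'$. For $T'=\Trace^{D'}(\tk,1^{4/\eta})$ we obtain
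$$\Pr[T'\not\subseteq S]\le\negl\qquad\text{and}\qquad\Pr[T'\ne\emptyset]\ge\Pr[\text{selection succeeds}]-\negl.$$
The first inequality gives $\Pr[T\not\subseteq S]\le\negl$, because $T\subseteq T'$.

Next apply Definition~\ref{def:tt} to the adversary that requests no keys and outputs $D_0$. It shows that $\Trace^{D_0}(\tk,1^{4/\eta})$ is nonempty with only negligible probability. Hence $\Pr[\text{selection fails and }T'\ne\emptyset]\le\negl$. Combined with the second inequality, this gives $\Pr[\text{selection succeeds and }T'=\emptyset]\le\negl$. Since $T=T'$ whenever selection succeeds, the lemma follows.
\end{proof}

\end{document}
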